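# Which shot-noise fields are limits of fields of Gaussian type?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fields of Gaussian type and shot-noise fields made of random discs are two standard families of planar models. We determine when a field of the second family is a limit, in finite dimensional distributions, of fields of the first one. The number of latent Gaussian fields, their covariance and the function applied to them are all free. For square integrable radii and independent marks, such an approximation exists if and only if the disc area is a mixture of exponential variables. The criterion is the same if only one nontrivial excursion set has to be approximated. It is also the same if one allows every measurable function of every Gaussian vector field whose covariance is a continuous function of the distance. In particular, a Boolean model of discs with bounded radii is never such a limit.

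The proof rests on a property of all bounded limits whose mean absolute increments are at most linear: given the field on a line, the derivatives of its integrals across that line form a mixture of centered Gaussian vectors. This property also excludes the coverage counts of isotropic Poisson grains similar to a convex polygon, or to a smooth positively curved convex body other than a disc.

Keywords: 60G60, 60G15, 60D05, 60G09

Fields of Gaussian type, Shot-noise fields, Plurigaussian models, Excursion sets, Rotatable sequences

## 1 Introduction

Biermé, Di Bernardino, Duval and Estrade [5] use the Lipschitz-Killing curvatures of excursion sets for inference in two families of random fields. The first consists of smooth functions of independent isotropic Gaussian fields, for which the Gaussian kinematic formula [1] is available. The second consists of shot-noise fields made of discs, see also [4]. In [5] the two families are treated side by side, as competing models for an image.

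We ask whether they are really separate. Their sample paths differ, but an image has finitely many pixels, and the first family is very large. The relevant question is therefore which shot-noise fields lie in its closure. In geostatistical terms, we ask which Boolean models of discs can be imitated by plurigaussian models [2].

The closest earlier work gives examples of such limits. Rescaled maxima of many independent Gaussian fields converge to max-stable fields, see [6], [10] and [11, Theorem 17]. For smooth covariances the limit is a maximum of paraboloids, whose excursion sets are Boolean models of discs with exponential areas. Other known results concern two-point functions. Every indicator variogram is a mixture of variograms of Gaussian median excursion sets [7], and this fails if the Gaussian fields must be stationary [15]. We know of no earlier obstruction that applies to arbitrary functions of arbitrarily many isotropic Gaussian fields.

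We obtain three results. First, the examples from extreme value theory are essentially the only ones: a shot-noise field of discs is in the closure exactly when the disc area is a mixture of exponential variables. Sufficiency is a marked version of the classical argument, and the new part is necessity. Second, we find a property of the closure that holds beyond shot-noise fields, namely conditional Gaussianity of transverse derivatives. It comes from extending the field to infinitely many transverse directions, in the spirit of the theorems of Schoenberg [16] and Freedman [9]. Third, we deduce exactly when a binary image of a shot-noise field of discs can be tested against the whole first family.

**Outline of the paper.** Section 1.1 states the main theorem. Section 2 constructs the approximations. Section 3 studies transverse derivatives, and Section 4 derives the resulting constraints on the grains. Section 5 concerns tests and Section 6 discusses the scope of the results. Two technical lemmas are proved in the Appendix.

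### 1.1 Two families of random fields

**Definition 1.1** (Gaussian type and plurigaussian fields). *As in [5, Definition 2.2], a field of Gaussian type is a field $F(G_1,\dots,G_k)$ on $\mathbb R^2$, where $F$ is $C^2$ and the $G_i$ are i.i.d. centered, stationary, isotropic, $C^3$ Gaussian fields with unit variance and nondegenerate gradient. We denote this class by $\mathcal G$.*

*We denote by $\mathcal P$ the larger class of fields $f(\mathbf G)$, where $f:\mathbb R^k\to\mathbb R$ is Borel and $\mathbf G$ is a centered $\mathbb R^k$-valued Gaussian field such that the matrix $\mathbb E[\mathbf G(s)\mathbf G(t)^{\top}]$ is a continuous function of $\|s-t\|$.*

In both classes $k$ is arbitrary. In $\mathcal P$ the components may be rough, correlated, and have different covariances.

**Definition 1.2** (Closure). *A field $X$ belongs to the closure $\overline{\mathcal C}$ of a class $\mathcal C$ if, for every finite $P\subset\mathbb R^2$, the law of $(X(t))_{t\in P}$ is a weak limit of the corresponding laws of fields in $\mathcal C$.*

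Let $\Phi$ be a Poisson process on $\mathbb R^2\times(\mathbb R\setminus\{0\})\times(0,\infty)$ with intensity $\nu\,dx\,F_B(db)\,F_R(d\rho)$, where $\nu>0$. Let $B$ and $R$ have the probability distributions $F_B$ and $F_R$. We assume throughout that $\mathbb E R^2<\infty$, so that finitely many discs meet any bounded set. The shot-noise field is
$$S(t)=\sum_{(x,b,\rho)\in\Phi}b\,\mathbf 1\{\|t-x\|\le\rho\}.$$
For a field $X$ we write $E_X(u)=\{t:X(t)\ge u\}$.

**Theorem 1.3.** *Let $u$ satisfy $0<\mathbb P(S(0)\ge u)<1$. The following are equivalent.*

1. *There is a probability measure $\Theta$ on $(0,\infty)$ such that*
$$\mathbb P(R^2>s)=\int e^{-as}\,\Theta(da),\qquad s\ge0.\tag{1}$$
2. *$S\in\overline{\mathcal G}$.*
3. *$S\in\overline{\mathcal P}$.*
4. *$\mathbf 1_{E_S(u)}$ is in the closure of $\{\mathbf 1_{E_X(u)}:X\in\mathcal G\}$.*
5. *$\mathbf 1_{E_S(u)}\in\overline{\mathcal P}$.*

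The implications 2⇒3 and 4⇒5 are inclusions. For 2⇒4 and 3⇒5, take $u'<u$ that is not an atom of $S(0)$. Convergence of $X_n$ to $S$ gives convergence of the indicators of $E_{X_n}(u')=E_{X_n+u-u'}(u)$ to that of $E_S(u')$, and we then let $u'\uparrow u$. It remains to prove 1⇒2 (Section 2) and 5⇒1 (Section 4.1).

The criterion involves neither the intensity, the marks nor the level. It fails whenever $R$ is bounded, as in all the shot-noise simulations of [5].

## 2 Shot-noise fields as limits of fields of Gaussian type

**Proposition 2.1.** *If (1) holds, then $S\in\overline{\mathcal G}$. The latent fields can be given covariances of the form $e^{-\|t\|^2/n^2}$.*

*Proof.* Fix $t_1,\dots,t_p\in\mathbb R^2$ and $s\in\mathbb R^p$. For nonempty $J\subset\{1,\dots,p\}$, set
$$q_J(a)=\frac a\pi\int_{\mathbb R^2}\exp\Big(-a\max_{j\in J}\|t_j-x\|^2\Big)dx,\qquad \omega(a,b)=\sum_{J\ne\emptyset}q_J(a)\prod_{j\in J}(e^{ibs_j}-1).$$
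We have $0\le q_J\le1$, and $\omega$ is bounded and continuous. For any set $D$,
$$e^{ib\sum_js_j\mathbf 1_D(t_j)}-1=\sum_{J\neq\emptyset}\prod_{j\in J}(e^{ibs_j}-1)\mathbf 1_D(t_j).\tag{2}$$
Campbell's formula and (1) therefore give
$$\mathbb E\,e^{i\sum_js_jS(t_j)}=\exp\int\omega\,d\mathsf m,\qquad \mathsf m(da,db)=\frac{\nu\pi}{a}\,\Theta(da)F_B(db).$$
The measure $\mathsf m$ has finite mass $\nu\pi\mathbb ER^2$, so it is a weak limit of finitely supported measures. By Lévy's theorem, it suffices to obtain $\exp\int\omega\,d\mathsf m$ as a limit of characteristic functions when $\mathsf m=\sum_lm_l\delta_{(a_l,b_l)}$ is a finite sum.

Let $G$ have covariance $r(t)=e^{-\|t\|^2/n^2}$, let $\psi$ be the standard Gaussian tail, and let $v=n\sqrt a$. We claim that
$$\frac{\mathbb P(G(t_j)\ge v\text{ for all }j\in J)}{\psi(v)}\longrightarrow q_J(a)\qquad(n\to\infty).\tag{3}$$
By stationarity we may assume that one of these $t_j$ is $0$. Given $G(0)\ge v$, the variable $v(G(0)-v)$ converges to a standard exponential variable $\mathcal E$. The field $v(G(t)-r(t)G(0))$ is independent of $G(0)$, and its covariance converges to $2a\langle t,t'\rangle$. Moreover $v^2(1-r(t))\to a\|t\|^2$. Hence, given $G(0)\ge v$, the field $v(G(t)-v)$ converges in finite dimensional distributions to
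$$\mathcal E+a\|x\|^2-a\|t-x\|^2,$$
where $x$ is independent of $\mathcal E$ with density $\frac a\pi e^{-a\|x\|^2}$. The probability that this is nonnegative at all $t_j$, $j\in J$, is $q_J(a)$. This proves (3).

Take independent copies $G_{l,i}$ of $G$, and set $v_l=n\sqrt{a_l}$, $M_l=\lfloor m_l/\psi(v_l)\rfloor$ and
$$X_n(t)=\sum_l b_l\sum_{i\le M_l}\mathbf 1\{G_{l,i}(t)\ge v_l\}.$$
By (2) and (3),
$$\mathbb E\,e^{i\sum_js_jX_n(t_j)}=\prod_l\big[1+\psi(v_l)(\omega(a_l,b_l)+o(1))\big]^{M_l}\longrightarrow\exp\int\omega\,d\mathsf m.$$
Finally, replace each step function by a smooth function that agrees with it outside a short interval. If the intervals are short enough, $(X_n(t_j))_j$ is modified with probability at most $1/n$. The resulting field belongs to $\mathcal G$. □

## 3 Transverse derivatives

### 3.1 A property of the closure

We now write points of the plane as $(x,y)$. For a field $X$ and a bounded interval $I$, set
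$$A_I(y)=\int_IX(x,y)\,dx.$$
Let $\mathcal T$ be the $\sigma$-field generated by $(X(x,0))_{x\in\mathbb Q}$.

**Theorem 3.1.** *Let $X\in\overline{\mathcal P}$ be measurable with values in $[0,1]$. Assume that, for some constant $C_0$,*
$$\mathbb E|X(t)-X(0)|\le C_0\|t\|,\qquad t\in\mathbb R^2.\tag{4}$$
*Then $\dot A_I=\lim_{y\to0}(A_I(y)-A_I(0))/y$ exists in probability. For any bounded intervals $I_1,\dots,I_d$, there is a random positive semidefinite matrix $\Gamma$, on an extension of the probability space, such that the conditional law of $(\dot A_{I_1},\dots,\dot A_{I_d})$ given $\mathcal T$ and $\Gamma$ is $N(0,\Gamma)$.*

For an indicator, (4) expresses finiteness of the perimeter density. When the boundary is regular, $\dot A_I$ is a signed sum of the cotangents of the angles at which it crosses $I\times\{0\}$.

For an excursion set of a smooth field of Gaussian type at a regular level, the statement reflects a classical fact: on the axis, $\partial_y\mathbf G$ is independent of $\mathbf G$. The difficulty is that slopes are not continuous under convergence of finite dimensional distributions, and that the approximating sets may have no slopes at all.

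### 3.2 A sensitivity functional

Consider $f(\mathbf G)\in\mathcal P$ with $0\le f\le1$. After a linear change of variables absorbed in $f$, the vector $\mathbf G(0)$ is standard. The covariance matrix of $\mathbf G$ is symmetric, so Bochner's theorem gives
$$\mathbb E[\mathbf G(t)\mathbf G(0)^\top]=\int_{\mathbb R^2}\cos\langle\xi,t\rangle\,\Sigma(d\xi).$$
Here $\Sigma$ is an $O(2)$-invariant measure with values in real positive semidefinite matrices, and its total mass is the identity.

For a Borel function $w:\mathbb R^2\to[-1,1]$, set
$$D(w)=\mathbb E|f(V)-f(V')|,$$
where $V,V'$ are jointly Gaussian standard vectors with $\mathbb E[VV'^\top]=\int w\,d\Sigma$.

Such pairs can be realized simultaneously. Let $g=(g_n)_{n\ge1}$ be an i.i.d. standard normal sequence, with expectation $\mathbb E_g$. To each complex Borel function $h(\xi,g)$ with $\mathbb E_g|h|^2\equiv1$, attach a standard Gaussian vector $V[h]$, these vectors being jointly Gaussian with
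$$\mathbb E\big[V[h]V[h']^\top\big]=\int\mathbb E_g\operatorname{Re}(h\overline{h'})\,d\Sigma.\tag{5}$$
This kernel is positive semidefinite, as one sees by separating real and imaginary parts.

For $\delta>0$, put $\phi_\delta(\xi)=\min(1,\delta^2\|\xi\|^2)$.

**Lemma 3.2.** *There is a functional $\mathcal N$ on nonnegative Borel functions on $\mathbb R^2$, with values in $[0,1]$, having the following properties.*

- *(a) $\mathcal N$ is nondecreasing and concave, and $\mathcal N(0)=0$. In particular $\mathcal N(a\phi)\le a\mathcal N(\phi)$ for $a\ge1$.*
- *(b) $\frac12\mathcal N(1-|w|)\le D(w)\le2\mathcal N(1-w)$.*
- *(c) $a\,\mathcal N(\phi)\le24\,\mathcal N(a^2\phi)$ for $0<a\le1$ and $0\le\phi\le1$.*
- *(d) For an absolute constant $C$ and $\|t\|=\delta$,*
$$C^{-1}\mathcal N(\phi_\delta)\le\mathbb E|f(\mathbf G(t))-f(\mathbf G(0))|\le4\,\mathcal N(\phi_\delta).$$

The proof is in Section A.1. The constants depend neither on $k$, $f$ nor $\mathbf G$.

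### 3.3 Proof of Theorem 3.1

Below, $C$ denotes constants that may change from line to line. Choose a net $f_j(\mathbf G_j)$ in $\mathcal P$ whose finite dimensional distributions converge to those of $X$. By truncation we may assume $0\le f_j\le1$. All limits in $j$ are taken along a fixed ultrafilter refining the net.

The functional $\overline{\mathcal N}=\lim_j\mathcal N_j$ satisfies (a) and (c). By (d) and (4),
$$\overline{\mathcal N}(\phi_\delta)\le C\delta.\tag{6}$$
The key step is that frequencies of order $1/\delta$ or more contribute negligibly to (6).

**Lemma 3.3.** *$\overline{\mathcal N}(\phi_\delta^2)=o(\delta)$ as $\delta\to0$.*

*Proof.* Otherwise there is $\beta>0$ such that, for every $L$, we can find $\delta_1,\dots,\delta_L$ with
$$\delta_{l+1}\le\delta_l/2\qquad\text{and}\qquad\overline{\mathcal N}(\phi_{\delta_l}^2)\ge\beta\delta_l.$$
Put $\epsilon=\delta_L$ and $\chi_l=(\epsilon/\delta_l)^2\phi_{\delta_l}^2$. By (c), $24\,\overline{\mathcal N}(\chi_l)\ge\beta\epsilon$ for every $l$.

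For $\xi\neq0$ and $s_l=\delta_l\|\xi\|$, we have $\chi_l=\epsilon^2\|\xi\|^2\min(s_l^2,s_l^{-2})$. Summing geometric series gives $\sum_l\chi_l\le\frac83\epsilon^2\|\xi\|^2$. We also have $\sum_l\chi_l\le\sum_l(\epsilon/\delta_l)^2\le\frac43$. Therefore
$$\frac1L\sum_l\chi_l\le\frac3L\,\phi_\epsilon\le3\,\phi_{\epsilon/\sqrt L}.$$
By concavity and (6),
$$\beta\epsilon\le\frac{24}L\sum_l\overline{\mathcal N}(\chi_l)\le72\,\overline{\mathcal N}(\phi_{\epsilon/\sqrt L})\le\frac{C\epsilon}{\sqrt L}.$$
This is false for large $L$. □

Let $\mathbb V$ be the Euclidean space of finitely supported real sequences, with canonical basis $(e_n)$. Let $\mathcal O$ be the group of orthogonal maps of $\mathbb V$ that move only finitely many coordinates.

**Lemma 3.4** (Extension). *There are $[0,1]$-valued fields $Y$ on $\mathbb R^2$ and $Z$ on $\mathbb R\times\mathbb V$, defined on one probability space, with the following properties.*

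- *(i) $Y$ has the law of $X$, and $Z(x,0)=Y(x,0)$ a.s. for every $x$.*
- *(ii) The law of $Z$ is invariant under translations and under the maps $(x,\mathbf y)\mapsto(x,O\mathbf y)$, $O\in\mathcal O$.*
- *(iii) $\mathbb E|Z(p)-Z(p')|\le C\|p-p'\|$.*
- *(iv) $\sup_x\mathbb E|Z(x,ye_1)-Y(x,y)|=o(|y|)$ as $y\to0$.*

*Proof.* For each $j$, use (5) with $\Sigma=\Sigma_j$ to define
$$\mathbf G'_j(x,y)=V\big[e^{ix\xi_1}(\cos y\xi_2+ig_1\sin y\xi_2)\big],\qquad \mathbf H_j(x,\mathbf y)=V\big[e^{ix\xi_1+i\xi_2\langle g,\mathbf y\rangle}\big].$$
The two fields agree on the axis. The covariance of $\mathbf G_j'$ is
$$\int\cos((x-x')\xi_1)\cos((y-y')\xi_2)\,d\Sigma_j.$$
Since $\Sigma_j$ is invariant under $\xi_2\mapsto-\xi_2$, this is the covariance of $\mathbf G_j$.

The covariance of $\mathbf H_j$ between $p=(x,\mathbf y)$ and $p'=(x',\mathbf y')$ is $\int w\,d\Sigma_j$, with
$$w=\cos((x-x')\xi_1)\,e^{-\xi_2^2\|\mathbf y-\mathbf y'\|^2/2}.$$
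Thus $\mathbf H_j$ has the invariances in (ii), and $1-w\le2\phi_{\|p-p'\|}$.

The covariance between $\mathbf G'_j(x,y)$ and $\mathbf H_j(x,ye_1)$ is $\int\tilde w\,d\Sigma_j$, where, with $s=y\xi_2$,
$$\tilde w=e^{-s^2/2}(\cos s+s\sin s).$$
We have $|\tilde w|\le1$, and $\tilde w=1-s^4/4+O(s^6)$ near $s=0$. Hence $1-\tilde w\le C\phi_{|y|}^2$.

By compactness of $[0,1]$, the finite dimensional distributions of $(f_j(\mathbf G'_j),f_j(\mathbf H_j))$ converge along the ultrafilter. Kolmogorov's theorem provides a limit $(Y,Z)$, which satisfies (i) and (ii). Lemma 3.2(b) gives (iii) by (6), and (iv) by Lemma 3.3. □

The fields $X$, $Y$ and $Z$ are Lipschitz as maps into $L^1$. Their integrals over segments can thus be defined as $L^1$ limits of Riemann sums, and we may replace $X$ by $Y$. Set
$$Q(\mathbf y)=\Big(\int_{I_l}Z(x,\mathbf y)\,dx\Big)_{l\le d}.$$

**Lemma 3.5.** *The derivatives $\dot A_I$ exist in probability. For each $\mathbf y\in\mathbb V$, the quotient $(Q(\delta\mathbf y)-Q(0))/\delta$ converges in probability, as $\delta\to0$, to a vector $U(\mathbf y)$. The map $U$ is linear, and $U(e_1)=(\dot A_{I_l})_{l\le d}$.*

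The proof is in Section A.2. We conclude by the classical argument for rotatable sequences, see [9] and [12, Chapter 1].

Write $\tau=(Y(x,0))_{x\in\mathbb Q}$ and $U_n=U(e_n)$. By (ii), for each $O\in\mathcal O$,
$$\big(\tau,(U(Oe_n))_n\big)\overset{d}{=}\big(\tau,(U_n)_n\big).$$
In particular the sequence $(\tau,U_n)_n$ is exchangeable. By de Finetti's theorem, the empirical measure of the $U_n$ converges to a random probability measure $\mu$. Given $(\tau,\mu)$, the $U_n$ are i.i.d. with law $\mu$.

By linearity of $U$, the joint law is also preserved when $(U_1,U_2)$ is replaced by $(U_1+U_2,U_1-U_2)/\sqrt2$. This operation does not change $\mu$. Hence $\mu\otimes\mu$ is almost surely invariant under it.

The Kac-Bernstein theorem [8, Section III.4] states that two independent real variables whose sum and difference are independent are Gaussian, possibly degenerate. Every one dimensional projection of $\mu$ is therefore Gaussian. Its mean equals $\sqrt2$ times itself, so it vanishes. Thus $\mu=N(0,\Gamma)$ for a random matrix $\Gamma$, and Theorem 3.1 follows. □

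## 4 Constraints on the grains

Throughout this section $I=[-\eta,0]$ and $J=[0,\eta]$, for some $\eta>0$. We use the Mecke formula [14, Chapter 4]: for $H\ge0$,
$$\mathbb E\sum_{\zeta\in\Phi}H(\zeta,\Phi)=\int\mathbb EH(\zeta,\Phi\cup\{\zeta\})\,\Lambda(d\zeta),$$
where $\Lambda$ is the intensity measure. We also use its version for pairs of distinct points.

### 4.1 Discs

*Proof of 5⇒1 in Theorem 1.3.* Let $X=\mathbf 1_{E_S(u)}$. If $X(t)\ne X(0)$, some disc contains exactly one of these two points. This has probability at most $4\nu\,\mathbb E[R]\,\|t\|$, so Theorem 3.1 applies. Choose $\eta$ such that $\mathbb P(R>\eta)>0$.

**Computing the derivatives.** A disc with center $(m,z)$ and radius $\rho>|z|$ cuts the axis along the chord $[m-c,m+c]$, where $c=\sqrt{\rho^2-z^2}$. At height $y$ the half-length of the chord is $\sqrt{\rho^2-(z-y)^2}$, whose derivative at $y=0$ is $z/c$.

Almost surely, no disc is tangent to the axis, and the chord endpoints differ from each other and from $0,\pm\eta$. Each endpoint in $I$ then contributes $\varepsilon z/c$ to $\dot A_I$. Here $\varepsilon\in\{-1,0,1\}$ is the value of $X$ just inside the chord minus its value just outside. The same holds for $J$.

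**Isolating one chord.** Let $\Omega_0\in\mathcal T$ be the event that $X(\cdot,0)$ has exactly one jump $x_1$ in $I$ and exactly one jump $x_2$ in $J$. On $\Omega_0$, put $\ell=(x_2-x_1)/2$, which is $\mathcal T$-measurable. Let
$$\Omega_1=\Omega_0\cap\{\dot A_I=\dot A_J\}.$$

If $x_1$ and $x_2$ are the ends of one chord, then $\varepsilon$ is the same at both, because $X$ is binary and constant between them. Thus $\Omega_1$ occurs. On the other hand, two distinct discs almost surely have different values of $|z|/c$. This follows from the Mecke formula for pairs, since for fixed $\rho$ each value is taken for at most two values of $z$.

Up to a null set, $\Omega_1$ is therefore the event that $\Omega_0$ occurs and both jumps belong to one chord. On this event $\ell=c$ and $\ell|\dot A_I|=|z|$.

**The law of the chord.** Let $B$ be independent of $S$. For $0<c<\eta$ and $|m|<\min(c,\eta-c)$, let $p(m,c)$ be the probability that the jumps on $[-\eta,\eta]$ of
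$$x\mapsto\mathbf 1\big\{S(x,0)+B\,\mathbf 1_{[m-c,m+c]}(x)\ge u\big\}$$
are exactly $m-c$ and $m+c$. Let $p(c)$ be the integral of $p(m,c)$ over these $m$.

We check that $p(c)>0$. Let $W_n$ be the sum of $n$ independent marks, with $W_0=0$. The variable $S(0)$ is a Poisson sum of marks, and $0<\mathbb P(S(0)\ge u)<1$. So there is $n\ge0$ such that $\mathbf 1\{W_{n+1}\ge u\}\ne\mathbf 1\{W_n\ge u\}$ with positive probability. By the choice of $\eta$, with positive probability exactly $n$ discs meet $[-\eta,\eta]\times\{0\}$ and each of them covers it. Hence $p(m,c)>0$.

The quantity $p(c)$ depends on the added disc only through its chord. For every even Borel function $h\ge0$, the Mecke formula gives
$$\mathbb E\Big[\frac{\mathbf 1_{\Omega_1}}{p(\ell)}\,h(\ell\dot A_I)\Big]=\nu\int_{\mathbb R}h(z)\,\mathbb P(z^2<R^2<z^2+\eta^2)\,dz.\tag{7}$$
For $h=1$ this is at most $2\nu\mathbb ER$.

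**Conclusion.** Apply Theorem 3.1 to $(I,J)$. The law $N(0,\Gamma)$ gives the diagonal of $\mathbb R^2$ mass $1$ if the range of $\Gamma$ lies in the diagonal, and mass $0$ otherwise. Let $\Delta$ be the event that the first case occurs. The left side of (7) equals
$$\mathbb E\Big[\frac{\mathbf 1_{\Omega_0\cap\Delta}}{p(\ell)}\int h\,dN(0,\ell^2\Gamma_{11})\Big].$$
The symmetric measure $\mathbb P(z^2<R^2<z^2+\eta^2)\,dz$ is thus a mixture of centered Gaussian laws. It has no atom at $0$, so the variance zero has no weight. Comparing densities, we obtain a measure $\Theta_0$ on $(0,\infty)$ such that
$$\mathbb P(s<R^2<s+\eta^2)=\int e^{-as}\,\Theta_0(da)\qquad\text{for a.e. }s>0.$$
Summing over $s,s+\eta^2,s+2\eta^2,\dots$ gives (1) for almost every $s>0$, with
$$\Theta(da)=\frac{\Theta_0(da)}{1-e^{-a\eta^2}}.$$
Right continuity extends the identity to all $s\ge0$, and $s=0$ shows that $\Theta$ is a probability measure. □

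### 4.2 Other convex grains

For a convex body $K$ with nonempty interior, let $S_K(t)$ be the number of grains $x_i+\rho_i\vartheta_iK$ that contain $t$. The $x_i$ form a stationary Poisson process of positive intensity. The $\rho_i$ have law $F_R$, the $\vartheta_i$ are uniform rotations, and all these marks are independent.

**Proposition 4.1.** *Assume that $K$ is a polygon, or that $\partial K$ is $C^2$ with positive curvature. Then $S_K\in\overline{\mathcal P}$ if and only if $K$ is a disc and (1) holds.*

*Proof.* By Theorem 1.3, it suffices to show that $S_K\in\overline{\mathcal P}$ forces $K$ to be a disc. The field $X=\frac12\min(S_K,2)$ is then in $\overline{\mathcal P}$, and it satisfies (4) as in Section 4.1. Choose $\eta$ such that $\mathbb P(R\operatorname{diam}K<\eta)>0$.

Let $\Omega_0\in\mathcal T$ be the event that $X(\cdot,0)=\frac12\mathbf 1_{[x_1,x_2]}$ on $[-\eta,\eta]$ for some $-\eta<x_1<0<x_2<\eta$. Almost surely on $\Omega_0$, exactly one grain meets this segment. Let $\alpha_1,\alpha_2$ be the interior angles, at the two ends of its chord, of the part of the grain above the axis. Then
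$$(s_1,s_2):=(\cot\alpha_1,\cot\alpha_2)=-2(\dot A_I,\dot A_J).$$
By Theorem 3.1, the law of $(s_1,s_2)$ given $\Omega_0$ is a mixture of centered Gaussian laws. By the Mecke formula, every set of oriented chords of $K$ with positive invariant measure occurs on $\Omega_0$ with positive probability.

Suppose that $K$ is a polygon with a vertex of angle $\beta$. The chords that cut off this vertex and leave it above the axis satisfy $\alpha_1+\alpha_2=\pi-\beta$, that is,
$$s_1s_2+(s_1+s_2)\cot\beta-1=0.$$
This polynomial is nonzero at the origin, so it vanishes identically on no linear subspace. Its zero set is then null for every centered Gaussian law, a contradiction.

Suppose that $\partial K$ is $C^2$ with positive curvature. Chords of length bounded below have angles bounded away from $0$ and $\pi$, so $\|(s_1,s_2)\|$ can be large only for short chords. A short arc of length $L$ and curvature close to $\kappa$ makes with its chord two angles equal to $\frac12\kappa L(1+o(1))$, uniformly along $\partial K$. Hence $s_1/s_2\to1$ as $\|(s_1,s_2)\|\to\infty$.

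The closure of the set of possible pairs therefore contains no line through the origin other than the diagonal. Almost every Gaussian component is supported by a linear subspace of that closure. So $\alpha_1=\alpha_2$ for almost every chord, and by continuity for every chord.

The midpoints of parallel chords then lie on a line perpendicular to them. Thus $K$ has an axis of symmetry in every direction. These axes pass through the centroid, and $K$ is a disc. □

## 5 Testing from a binary image

Let $P_n=2^{-n}\mathbb Z^2\cap[-n,n]^2$, and let $u$ be as in Theorem 1.3.

**Corollary 5.1.** *Consider observations made of $M$ independent copies of a binary image.*

- *(a) Assume (1). Any test based on finitely many pixels that has level $\alpha$ over all excursion sets of fields of Gaussian type has power at most $\alpha$ against $E_S(u)$.*
- *(b) Assume that (1) fails. There are $n$ and $\epsilon>0$ such that the law of $\mathbf 1_{E_S(u)}$ on $P_n$ is at total variation distance at least $\epsilon$ from that of every $\{0,1\}$-valued field in $\mathcal P$. Consequently there is a test of this whole class against $E_S(u)$, based on $P_n$, whose two errors decay exponentially in $M$, uniformly over the class.*

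*Proof.* Statement (a) follows from assertion 4 of Theorem 1.3, because weak convergence on a finite set is convergence in total variation.

For (b), suppose that for every $n$ some binary $X_n\in\mathcal P$ is within $1/n$ of $\mathbf 1_{E_S(u)}$ on $P_n$. Then $\mathbb E|X_n(t)-X_n(0)|\le C2^{-n}+1/n$ when $\|t\|=2^{-n}$. By Lemma 3.2(d) and the monotonicity of $\phi_\delta$ in $\delta$,
$$\sup_{\|t\|\le2^{-n}}\mathbb E|X_n(t)-X_n(0)|\longrightarrow0.$$
Moving any given points to their nearest points in $P_n$, we see that all finite dimensional distributions of $X_n$ converge to those of $\mathbf 1_{E_S(u)}$. This contradicts Theorem 1.3.

The test rejects when the empirical law of the images is within $\epsilon/2$ of the law of $\mathbf 1_{E_S(u)}$ on $P_n$. Hoeffding's inequality bounds both errors. □

**Remark 5.2.** For $B=1$, the mean perimeter $\bar p=2\pi\mathbb ER$ and the mean area $\bar a=\pi\mathbb ER^2$ of the discs are estimated in [5, Section 2.3] from the three Lipschitz-Killing curvatures. Under (1) we have $\mathbb ER=\frac{\sqrt\pi}2\int a^{-1/2}\Theta(da)$ and $\mathbb ER^2=\int a^{-1}\Theta(da)$. Jensen's inequality gives
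$$\bar p^{\,2}\le\pi^2\bar a,$$
with equality only for exponential areas. A shot-noise field of discs with $\bar p^{\,2}>\pi^2\bar a$ is therefore in case (b).

## 6 Conclusions and discussion

A shot-noise field of discs can be imitated by fields of Gaussian type exactly when its disc area is a mixture of exponential variables. In that case smooth i.i.d. latent fields with a Gaussian covariance suffice. In every other case the class $\mathcal P$ fails, already for one nontrivial excursion set.

The proof uses the fact that the latent covariance matrix depends on the distance only. It says nothing about anisotropic latent fields, or about vectors such as $(G,\nabla G)$ whose components rotate with the plane. The closure is taken for finite dimensional distributions, and we do not claim that the Lipschitz-Killing densities converge along the approximations.

Two questions remain open. The constants $n$ and $\epsilon$ of Corollary 5.1 come from a compactness argument, and explicit values would be needed for a practical test. It is also natural to expect that Proposition 4.1 holds for every convex body.

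## A Technical proofs

### A.1 Proof of Lemma 3.2

We use a frequency version of the spectral sample from the theory of noise sensitivity, see [3]. First let $f$ be an indicator. Mehler's formula provides tensors $T_q\in(\mathbb R^k)^{\otimes q}$, the normalized Hermite coefficients of $f$, such that
$$\mathbb E[f(V)f(V')]=\sum_{q\ge0}\langle T_q,H^{\otimes q}T_q\rangle,\qquad H=\mathbb E[VV'^\top].$$
Define a measure $\mathsf M$ on the disjoint union of the spaces $(\mathbb R^2)^q$, $q\ge1$, by
$$\mathsf M(d\xi^1,\dots,d\xi^q)=2\,\langle T_q,\Sigma(d\xi^1)\otimes\dots\otimes\Sigma(d\xi^q)\,T_q\rangle.$$
It is nonnegative, because tensor products of positive semidefinite matrices are positive semidefinite. Its mass is $2\operatorname{Var}f(V)\le\frac12$. Since $|f(V)-f(V')|=(f(V)-f(V'))^2$,
$$D(w)=\int\Big(1-\prod_iw(\xi^i)\Big)\,d\mathsf M.\tag{8}$$
For general $f$ with values in $[0,1]$, integrate over $v\in(0,1)$ the measures attached to $\mathbf 1\{f>v\}$. Then (8) still holds. Define
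$$\mathcal N(\phi)=\int\min\Big(1,\sum_i\phi(\xi^i)\Big)\,d\mathsf M.$$

Property (a) is immediate. Property (b) follows from (8) and the following bounds, valid for $w_i\in[-1,1]$:
$$\tfrac12\min\Big(1,\sum_i(1-|w_i|)\Big)\le1-e^{-\sum_i(1-|w_i|)}\le1-\prod_iw_i\le\min\Big(2,\sum_i(1-w_i)\Big).$$

For (c) we use the subadditivity of Gaussian rotation sensitivity, as in [13]. Let $\theta=\sqrt\phi$ and $n=\lceil1/a\rceil\le2/a$. The triangle inequality along the vectors $V[e^{il\theta/n}]$, $0\le l\le n$, gives $D(\cos\theta)\le nD(\cos(\theta/n))$. Since $0\le\theta\le1$, we have $1-|\cos\theta|\ge\phi/3$ and $1-\cos(\theta/n)\le a^2\phi$. By (a) and (b),
$$\mathcal N(\phi)\le6D(\cos\theta)\le6nD(\cos(\theta/n))\le\frac{24}a\,\mathcal N(a^2\phi).$$

For (d), the expectation in the statement is $D(\cos\langle\xi,t\rangle)$. The upper bound follows from (b) and $1-\cos\langle\xi,t\rangle\le2\phi_\delta$. By rotation invariance of $\Sigma$, the same expectation equals $D(J_0(\delta\|\xi\|))$, where $J_0$ is the Bessel function.

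We have $J_0(s)=1-s^2/4+O(s^4)$ near $0$, $|J_0(s)|<1$ for $s>0$, and $J_0(s)\to0$ at infinity. Hence $1-|J_0(s)|\ge\kappa\min(1,s^2)$ for some absolute $\kappa>0$. The lower bound follows from (a) and (b). □

### A.2 Proof of Lemma 3.5

The process $A_I$ is stationary, and $\mathbb E|A_I(y)-A_I(y')|\le C|y-y'|$. Its variations along the dyadic partitions of $[0,1]$ increase and have bounded expectation. Taking right limits along dyadic points gives a right continuous modification with bounded variation on $[0,1)$.

By the theorems of Lebesgue and Fubini, there is $y_0\in(0,1)$ at which this modification is almost surely differentiable. By stationarity, the difference quotients of $A_I$ at $0$ are Cauchy in probability. So $\dot A_I$ exists.

For $\delta\ne0$ and $\mathbf a,\mathbf y\in\mathbb V$, set
$$U_\delta(\mathbf y;\mathbf a)=\frac{Q(\mathbf a+\delta\mathbf y)-Q(\mathbf a)}\delta.$$
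By Lemma 3.4(i) and (iv), $U_\delta(e_1;0)$ converges in probability to $(\dot A_{I_l})_{l\le d}$. Invariance under $\mathcal O$ and rescaling of $\delta$ show that $U_\delta(\mathbf y;0)$ converges for every $\mathbf y$. The limit satisfies $U(s\mathbf y)=sU(\mathbf y)$ for real $s$.

For additivity, write
$$U_\delta(\mathbf y+\mathbf y';0)=U_\delta(\mathbf y;0)+U_\delta(\mathbf y';\delta\mathbf y).$$
It remains to show that the last term converges to $U(\mathbf y')$. Let $\mathrm d(V,V')=\mathbb E\min(1,\|V-V'\|)$ and fix $\delta_0>0$. By stationarity of $Z$,
$$\mathrm d\big(U_\delta(\mathbf y';\delta\mathbf y),U_{\delta_0}(\mathbf y';\delta\mathbf y)\big)=\mathrm d\big(U_\delta(\mathbf y';0),U_{\delta_0}(\mathbf y';0)\big).$$
By Lemma 3.4(iii),
$$\mathrm d\big(U_{\delta_0}(\mathbf y';\delta\mathbf y),U_{\delta_0}(\mathbf y';0)\big)\le C|\delta|\,\|\mathbf y\|/\delta_0.$$
The triangle inequality then gives
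$$\limsup_{\delta\to0}\mathrm d\big(U_\delta(\mathbf y';\delta\mathbf y),U(\mathbf y')\big)\le2\,\mathrm d\big(U_{\delta_0}(\mathbf y';0),U(\mathbf y')\big).$$
The right side tends to $0$ as $\delta_0\to0$. □
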